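# Deep Learning for Random Objects in Metric Spaces: Chained Anchors and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with responses in a bounded metric space can be reduced to scalar deep learning by regressing squared distances to anchor points on the predictors. Matabuena, Luo and Madrid Padilla analyzed this reduction when the conditional Fréchet risks are hierarchical compositions. On a response space of dimension $D$, their excess-risk bound is at best $n^{-1/\{(2+\gamma)(1+D/2)\}}$, where $\gamma$ is the largest ratio of input dimension to smoothness among the components. Under the same assumptions, we construct a ReLU network estimator with rate $n^{-1/(\gamma+\max\{2,D\})}$, up to logarithms. We prove a matching minimax lower bound when the number of predictors and the depth of the hierarchy are large enough. If merely Lipschitz components are allowed, we also determine how the worst-case minimax exponent depends on the number of predictors. The formula shows that the curse of dimensionality returns as $D$ grows.

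## 1 Introduction

Wearable sensors and medical imaging produce outcomes such as distributions, covariance matrices and networks. These objects can be compared through a distance, although they often cannot be added. Fréchet regression [18] predicts such an outcome by minimizing its conditional expected squared distance.

Local smoothing methods for this problem have been analyzed under smoothness and geometric conditions [9, 18, 20]. Deep methods use a learned manifold representation [8], learned Fréchet weights [22], or a Fréchet output layer [11]. One motivation for them comes from scalar regression. If the regression function is a composition of $t$-smooth functions of $K$ variables, ReLU networks attain root mean squared error $n^{-1/(2+\gamma)}$ up to logarithms, where $\gamma=\max K/t$ [12, 19]. This exponent does not involve the number $p$ of predictors.

The closest work to ours is that of Matabuena, Luo and Madrid Padilla [15], which builds on the anchor method of [14]. They choose $k$ observed responses as anchors, fit one network to the squared distances from each, and predict the anchor with the smallest fitted value. Under hierarchical composition, their main result bounds the excess risk by

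$$
r_n+c\sqrt{k}\;n^{-1/(2+\gamma)}(\log n)^2, \tag{1}
$$

where $r_n$ measures how well the anchors cover the response space. Good coverage requires many anchors, so the factor $\sqrt k$ costs a power of $n$. They make no claim of optimality.

We improve this bound and show how far it can be improved.

1. For arbitrary ReLU classes, we reduce the factor multiplying the approximation error from $\sqrt k$ to $\log k$. In the stochastic error, we replace $\sqrt k$ by a multiscale quantity $\Gamma\lesssim\sqrt k$, which stays bounded in dimension below two (Theorem 1).
2. Under hierarchical composition, we replace $\sqrt k$ in (1) by $\Gamma^{2/(2+\gamma)}$. This gives the rate $n^{-1/(\gamma+\max\{2,D\})}$ in dimension $D$ (Theorem 2 and Corollary 1).
3. We prove minimax lower bounds and an upper bound that accounts for $p$. The exponents agree if $D\le2$, if $p$ is large, or if the model allows merely Lipschitz components (Theorems 3 and 4).

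Two existing ideas enter the estimator. The first is chaining, used here as an algorithm in the spirit of [4, 6]. The second is disagreement-based regression, which Amortila, Cao and Krishnamurthy [1] introduced to prevent covariate shift from amplifying approximation error. We use a continuous version of their criterion to prevent amplification by a maximum over anchors.

### 1.1 Notation

Write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The function $g$ clipped to $[-A,A]$ is $g^A$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the supremum norm on $[0,1]^p$ and the $L_2(P_X)$ norm. Constants $c$, and those implicit in $\lesssim$, may change between lines. They may depend on fixed model parameters, but not on $n$, $k$ or the data distribution. Throughout, $n\ge4$.

### 1.2 Outline

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. Appendix A collects definitions and cited facts. Appendix B contains the proofs.

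## 2 Methodology

### 2.1 Preliminaries

Let $(\mathcal Y,d)$ be a separable metric space. We observe independent copies $(X_r,Y_r)$, $r\in[n]$, of $(X,Y)\in[0,1]^p\times\mathcal Y$. For a fixed regular conditional law, set

$$
M(x,y)=\mathbb E[d^2(Y,y)\mid X=x],\qquad m(x)\in\operatorname*{arg\,min}_{y\in\mathcal Y}M(x,y).
$$

As in [15], we assume that a measurable minimizer $m$ exists. It need not be unique. The risk and excess risk of a predictor $g$ are

$$
\mathcal R(g)=\int M(x,g(x))\,dP_X(x),\qquad \mathcal E(g)=\mathcal R(g)-\mathcal R(m).
$$

**Assumption 1.** The diameter of $\mathcal Y$ is at most $C_n$.

By the triangle inequality, this implies

$$
|d^2(z,y)-d^2(z,y')|\le2C_n\,d(y,y'). \tag{2}
$$

We allow two kinds of anchors $(y_i)_{i\in I}$. *Sample anchors* are $y_i=Y_i$ for a deterministic nonempty $I\subset[n]$, as in [15]. *Fixed anchors* are finitely many deterministic points, indexed by integers outside $[n]$. In both cases put $k=|I|$, $\Lambda=\log(nk)$ and

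$$
r_I=\int\Big\{\min_{i\in I}M(x,y_i)-M(x,m(x))\Big\}dP_X(x)\le2C_n\int\min_{i\in I}d(y_i,m(x))\,dP_X(x). \tag{3}
$$

The coverage condition of [15] is $C_n\sup_y\min_id(Y_i,y)=o_{\mathbb P}(r_n)$. It implies $r_I\le r_n$ with probability tending to one.

### 2.2 Deep ReLU neural networks

Let $\mathcal F(L,\nu)$ be the class of fully connected real-valued ReLU networks on $\mathbb R^p$ with $L$ hidden layers of width $\nu$ and unrestricted weights. Given measurable maps $L,\nu:\mathcal Y\to\mathbb N$ with $L\nu\ge2$, write $L_i=L(y_i)$, $\nu_i=\nu(y_i)$ and

$$
V=\max_{i\in I}L_i^2\nu_i^2\log(L_i\nu_i).
$$

### 2.3 Estimator

Ties between anchors are broken by the smallest index.

**1. Construction of the anchor tree.** Order the anchors by farthest-point traversal [7]: start with $i_1=\min I$, and repeatedly select an unused anchor farthest from those already selected. Let $H=\lceil\log_2k\rceil$, and let $I_h$ contain the first $\min\{2^h,k\}$ indices. For $0\le h<H$, join each $i\in I_{h+1}\setminus I_h$ to the index $\pi(i)\in I_h$ of its nearest anchor. These edges form a set $E_h$ of size at most $2^h$. Their lengths are at most

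$$
\rho_h=\max_{i\in I}\min_{j\in I_h}d(y_i,y_j).
$$

Define

$$
\Gamma=1+C_n^{-1}\sum_{h=0}^{H-1}2^{h/2}\rho_h .
$$

Since $\rho_h\le C_n$, we always have $\Gamma\le3.5\sqrt k$.

**2. Estimation of the risk increments.** For a pair $e=(i,j)$ of distinct indices, put

$$
Z_r^e=d^2(Y_r,y_i)-d^2(Y_r,y_j),\qquad \Delta_e=M(\cdot,y_i)-M(\cdot,y_j).
$$

By (2), both are bounded in absolute value by $b_e=2C_n\max\{d(y_i,y_j),C_n/k\}$. We estimate $\Delta_e$ in the class

$$
\mathcal G_e=\big\{(f^{C_n^2}-g^{C_n^2})^{b_e}:f\in\mathcal F(L_i,\nu_i),\ g\in\mathcal F(L_j,\nu_j)\big\}.
$$

For a threshold $\tau\ge0$, let $s_\tau(u)=\operatorname{sign}(u)(|u|-\tau)_+$. With $N=|[n]\setminus\{i,j\}|$, set

$$
T_e(f,g)=\frac1N\sum_{r\in[n]\setminus\{i,j\}}s_\tau\big(f(X_r)-g(X_r)\big)\Big\{\frac{f(X_r)+g(X_r)}2-Z_r^e\Big\}. \tag{4}
$$

Let $\widehat\Delta_e$ minimize $\sup_{g\in\mathcal G_e}T_e(f,g)$ over $f\in\mathcal G_e$, to within $b_e^2/N$. By continuity, rational weights suffice, so a measurable choice exists. For $\tau=0$ this is least squares. The edges can be fitted in parallel.

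**3. Selection of the estimated Fréchet mean.** Put $\widehat S_{i_1}=0$ and $\widehat S_i=\widehat S_{\pi(i)}+\widehat\Delta_{(i,\pi(i))}$. The prediction $\widehat m(x)$ is the anchor $y_i$ with the smallest $\widehat S_i(x)$.

## 3 Theory

We begin with arbitrary network classes, then specialize to hierarchical compositions, and finally turn to optimality.

### 3.1 General Theory for ReLU Neural Networks

**Theorem 1.** *Let Assumption 1 hold. Suppose that, for every $y$, some member of $\mathcal F(L(y),\nu(y))$ is within $\sqrt{\phi_n}$ of $M(\cdot,y)$ in supremum norm. Take $\tau=4\sqrt{\phi_n}$. For either kind of anchors, with probability at least $1-n^{-2}$,*

$$
\mathcal E(\widehat m)\le r_I+12\lceil\log_2k\rceil\sqrt{\phi_n}+c\,C_n^2\,\Gamma\sqrt{\frac{V\Lambda}{n}},
$$

*where $c$ depends only on $p$.*

**Remark 1.** In [15, Theorem 1], both $\lceil\log_2k\rceil$ and $\Gamma$ are replaced by $\sqrt k$. The first gain comes from the threshold in (4). The second comes from the tree, because the responses on a short edge have little noise.

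### 3.2 Theory under Hierarchical Composition Models

Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be bounded. The class $\mathcal H(l,\mathcal P,B)$ consists of compositions of depth at most $l$, whose components have smoothness and input dimension $(t,K)\in\mathcal P$ and regularity constants at most $B$. Appendix A gives the definition. Put

$$
\gamma=\sup_{(t,K)\in\mathcal P}K/t.
$$

**Assumption 2.** For every $y\in\mathcal Y$, $M(\cdot,y)\in\mathcal H(l,\mathcal P,B)$.

The representation may change arbitrarily with $y$. This is the hypothesis of [15, Theorem 2], with $\mathcal P$ the union of the sets $\mathcal P(y)$ used there. It implies $d(y,y')\le M(x,y)^{1/2}+M(x,y')^{1/2}\le2\sqrt B$. We therefore rescale the metric and take $C_n=1$ from now on.

For $0<\varepsilon\le1/2$, consider the tuning

$$
L=\lceil c_*\log(1/\varepsilon)\rceil,\qquad \nu=\lceil c_*\varepsilon^{-\gamma/2}\rceil,\qquad \tau=4\varepsilon, \tag{5}
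$$

where $c_*$ is the approximation constant in Appendix A.

**Theorem 2.** *Let Assumption 2 hold. Use (5), with $\varepsilon$ the largest of $1/2,1/4,\dots$ that does not exceed $(\Gamma^2\Lambda^2/n)^{1/(2+\gamma)}$. With probability at least $1-n^{-1}$,*

$$
\mathcal E(\widehat m)\le r_I+c\,\Lambda\Big(\frac{\Gamma^2\Lambda^2}{n}\Big)^{1/(2+\gamma)}.
$$

*The constant depends only on $(p,l,\mathcal P,B)$.*

In every bounded metric space, the last term is $O((k/n)^{1/(2+\gamma)}\Lambda^2)$. More is gained when the space has finite dimension. For constants $A\ge1$ and $D>0$, consider the conditions

$$
\mathcal Y\text{ is covered by at most }A\delta^{-D}\text{ closed balls of radius }\delta\qquad(0<\delta\le1), \tag{6}
$$

$$
\mathbb P\{d(Y,y)\le\delta\}\ge\delta^D/A\qquad(y\in\mathcal Y,\ 0<\delta\le1). \tag{7}
$$

**Corollary 1.** *Let Assumption 2 hold and put $\delta_n=n^{-1/(\gamma+\max\{2,D\})}$. Under (6), take as fixed anchors the centers of such a cover of radius $\delta_n$. Alternatively, under (7), take $\lceil\delta_n^{-D}\rceil$ sample anchors. In either case, the estimator of Theorem 2 satisfies*

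$$
\mathbb E\,\mathcal E(\widehat m)\lesssim n^{-1/(\gamma+\max\{2,D\})}(\log n)^3 .
$$

**Remark 2 (Comparison of rates).** If the covering numbers have order $\delta^{-D}$, then $r_n\gtrsim k^{-1/D}$ in (1). Optimizing that bound over $k$ gives at best $n^{-1/\{(2+\gamma)(1+D/2)\}}$. Corollary 1 has a strictly better exponent for every $D>0$. For $\gamma=1$, the rate improves from $n^{-1/6}$ to $n^{-1/3}$ when $D=2$, and from $n^{-1/12}$ to $n^{-1/7}$ when $D=6$.

**Remark 3 (Number of anchors).** With $k\asymp n^\alpha$, the estimation term in (1) vanishes only for $\alpha<2/(2+\gamma)$. The term in Theorem 2 vanishes for all $\alpha<1$. Under (6) or (7), it also vanishes when every observation is an anchor; see (13) below.

### 3.3 Minimax Theory

In this subsection $\mathcal P$ is finite. Let $(t_*,K_*)\in\mathcal P$ attain $\gamma$, let $t_0$ be the smallest smoothness in $\mathcal P$, and assume $p\ge K_*$. Define

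$$
\mathfrak R_n(\mathcal Y)=\inf_{\widetilde m}\ \sup\ \mathbb E\,\mathcal E(\widetilde m).
$$

The infimum is over all estimators, and the supremum is over all laws satisfying Assumption 2. Put

$$
\sigma(\lambda)=2+\gamma+\Big(1-\frac2D\Big)_+\min\{D,\lambda\},
$$

$$
\overline\lambda=\frac p{t_0}-\gamma,\qquad
\underline\lambda=\begin{cases}p-\gamma,&t_0=1,\\ (p-K_*)/(2t_*t_0),&t_0>1.\end{cases}
$$

Note that $\sigma(\lambda)=\gamma+\max\{2,D\}$ whenever $D\le2$ or $\lambda\ge D$.

When $p$ is small, it helps to fit the short edges of the tree by local polynomials.

**Theorem 3.** *Every space of diameter at most one that satisfies (6) has*

$$
\mathfrak R_n(\mathcal Y)\lesssim n^{-1/\sigma(\overline\lambda)}(\log n)^3 .
$$

For the lower bounds, some component must be allowed at least two inputs. Otherwise, each member of $\mathcal H(l,\mathcal P,B)$ depends on a single coordinate.

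**Theorem 4.** *Suppose that some pair in $\mathcal P$ has $K\ge2$, and that $l$ and $B$ exceed constants depending only on $(p,\mathcal P)$.*

*(a) For every $D>0$, there is a compact space $\mathcal Y_D$ of diameter one, satisfying (6) and not depending on $n$, such that*

$$
\mathfrak R_n(\mathcal Y_D)\gtrsim n^{-1/\sigma(\underline\lambda)} .
$$

*This remains true if $X$ is known to be uniform and (7) is imposed with $A=8$.*

*(b) If $k$ is a power of two with $8\le k\le n^{\underline\lambda/(2+\gamma+\underline\lambda)}$, there is a $k$-point space $\mathcal Y$ of diameter one such that*

$$
\mathfrak R_n(\mathcal Y)\gtrsim\Big(\frac{k}{n\log k}\Big)^{1/(2+\gamma)} .
$$

Part (b) shows that the power of $k$ obtained from Theorem 2 cannot be lowered in general. Combining part (a) with Theorem 3 gives the following.

**Corollary 2.** *Under the hypotheses of Theorem 4, the worst-case minimax rate over spaces satisfying (6) with $A\ge8$ is, up to a factor $(\log n)^3$:*

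*(i) $n^{-1/(\gamma+\max\{2,D\})}$, if $D\le2$ or $p\ge K_*+2t_*t_0D$;*

*(ii) $n^{-1/\sigma(p-\gamma)}$ for every $D>0$ and $p\ge K_*$, if $t_0=1$.*

In case (i), the network estimator of Section 2.3 is thus optimal up to logarithms. Responses of dimension at most two leave the exponent $1/(2+\gamma)$ unchanged, and each further dimension adds one to its denominator.

In case (ii), $\sigma(p-\gamma)\to2+p$ as $D\to\infty$. The limit is the exponent for conditional risks that are only Lipschitz in all $p$ predictors. Assumption 2 alone therefore does not avoid the curse of dimensionality, because different anchors can carry information in different regions of the predictor space. In a related scalar problem, Juditsky, Lepski and Tsybakov [10] found that the ambient dimension affects supremum-norm estimation of composite functions.

## 4 Final Remarks

Our upper bounds concern the chained estimator. We do not claim them for the separate least-squares fits of [15]. Like that paper, we assume that the network optimization problems can be solved, and the min–max criterion (4) may be harder to optimize than least squares. We have not studied it numerically.

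The lower bounds describe the hardest spaces of a given size or dimension. Additional geometry, such as that of a convex Euclidean set, can give faster rates. Theorems 3 and 4 also leave a polynomial gap in part of the range where $t_0>1$, $D>2$ and $p<K_*+2t_*t_0D$. We have not closed this gap or optimized the logarithmic factors.

## Appendix A. Hierarchical composition models and network classes

**Definition 1** (after [12]). Write $t=q+s$, with $q\ge0$ an integer and $s\in(0,1]$. A *$(t,K)$-component with bound $B$* is a $B$-Lipschitz function $g:\mathbb R^K\to\mathbb R$ with two further properties. Its partial derivatives of orders $0,\dots,q$ are bounded by $B$, and those of order $q$ are $s$-Hölder with constant $B$.

Let $\mathcal H_0$ consist of the coordinate functions. Let $\mathcal H_j$ consist of the functions $g(f_1,\dots,f_K)$, where $f_1,\dots,f_K\in\mathcal H_{j-1}$ and $g$ is a $(t,K)$-component with bound $B$ for some $(t,K)\in\mathcal P$. Set $\mathcal H(l,\mathcal P,B)=\bigcup_{j=1}^l\mathcal H_j$.

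We use two published facts about networks.

**(F1) Covering.** The pseudodimension of $\mathcal F(L,\nu)$ is at most $cL^2\nu^2\log(L\nu)$ for $L\nu\ge2$, with $c$ depending on $p$ [3]. Clipping does not increase it. A class of pseudodimension $v$ with values in $[-1,1]$ has, on any $N$ points, a supremum-norm $\delta$-cover by at most $(1+2N/\delta)^v$ of its members [2, Theorems 11.3 and 12.2].

**(F2) Approximation.** There is $c_*\ge2$, depending on $(p,l,\mathcal P,B)$, such that for $0<\varepsilon\le1/2$ each $f\in\mathcal H(l,\mathcal P,B)$ is within $\varepsilon$ in supremum norm of a network with the architecture (5). This is [12, Theorem 3(a)], with grid parameter of order $\varepsilon^{-1/(2t)}$ for a component of smoothness $t$. The same uniform form is used in [15].

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Network classes are closed under scalar multiplication, so we may rescale to $C_n=1$.

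*Step 1: risk decomposition.* The functions $S_i=M(\cdot,y_i)-M(\cdot,y_{i_1})$ satisfy $S_i=S_{\pi(i)}+\Delta_{(i,\pi(i))}$. A path to the root uses at most one edge from each $E_h$. Hence

$$
M(x,\widehat m(x))-\min_iM(x,y_i)\le2\max_i|\widehat S_i-S_i|(x)\le2\sum_{h<H}\max_{e\in E_h}|\widehat\Delta_e-\Delta_e|(x).
$$

Integration gives

$$
\mathcal E(\widehat m)\le r_I+2\sum_{h<H}\Xi_h,\qquad \Xi_h=\int\max_{e\in E_h}|\widehat\Delta_e-\Delta_e|\,dP_X. \tag{8}
$$

This holds for any estimates of the increments.

*Step 2: estimation for one pair.* Fix $e=(i,j)$ and condition on $y_i,y_j$. The $N\ge n/2$ pairs used in (4) are then i.i.d., with regression function $\Delta_e$, and $\mathcal G_e$ is fixed. Clipping the assumed approximants and their difference gives a member of $\mathcal G_e$ within $2\sqrt{\phi_n}=\tau/2$ of $\Delta_e$.

Let $V_e$ be the larger of $L_i^2\nu_i^2\log(L_i\nu_i)$ and $L_j^2\nu_j^2\log(L_j\nu_j)$. Apply (F1) at radius $b_e/N$ to the two clipped network classes, and recall that $b_e\ge2/k$. On any $2N$ points, this gives a $2b_e/N$-cover of $\mathcal G_e$ with log-cardinality at most $cV_e\Lambda$.

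Now apply Lemma 1 below with $u=\log(2n^2k^2)$. With conditional probability at least $1-(nk)^{-2}$,

$$
\|\xi_e\|_2^2\le\frac{c\,b_e^2V_e\Lambda}{n},\qquad\text{where }\ \xi_e=\big(|\widehat\Delta_e-\Delta_e|-6\sqrt{\phi_n}\big)_+. \tag{9}
$$

By a union bound, (9) holds for all ordered pairs with probability at least $1-n^{-2}$. In particular, it holds for the edges of the tree, even when the tree depends on the data.

*Step 3: summation over levels.* On this event, using $b_e\le2(\rho_h+1/k)$ for $e\in E_h$,

$$
\Xi_h\le6\sqrt{\phi_n}+\Big(\sum_{e\in E_h}\|\xi_e\|_2^2\Big)^{1/2}
\le6\sqrt{\phi_n}+c\,2^{h/2}\Big(\rho_h+\frac1k\Big)\sqrt{\frac{V\Lambda}n}. \tag{10}
$$

Substitute this into (8) and use $\sum_{h<H}2^{h/2}/k\le3.5$. ∎

### B.2 Auxiliary result

The next lemma is a variant of the main theorem of [1], which treats finite classes and a hard filter. The continuous threshold lets us use covering numbers. The symmetrization with a quadratic offset follows the idea of [13].

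**Lemma 1.** *Let $(X_r,Z_r)$, $r\in[N]$, be i.i.d., with $|Z_r|\le b$ and regression function $f^*$. Let $\mathcal G$ be a pointwise-separable class with values in $[-b,b]$. Suppose that on any $2N$ points it has a supremum-norm $2b/N$-cover by at most $\mathcal N$ of its members, and that some $\bar f\in\mathcal G$ satisfies $\|\bar f-f^*\|_\infty\le\tau/2$.*

*Define $T$ as in (4), and let $\widehat f$ minimize $\sup_gT(f,g)$ over $\mathcal G$ to within $b^2/N$. For $u>0$, with probability at least $1-2e^{-u}$,*

$$
\big\|(|\widehat f-f^*|-3\tau/2)_+\big\|_2^2\le432\,b^2\,\frac{12+\log\mathcal N+u}{N}.
$$

*Proof.* Rescale so that $b=1/2$, and put $\zeta=(12+\log\mathcal N+u)/N$. Write $P$ and $P_N$ for population and empirical averages.

Consider functions $v_f(x,z)$ with $|v_f|\le1$ and $|v_f-v_g|\le2|f-g|$ pointwise. For $0<\beta\le1$, let

$$
U=\sup_f\big\{(P-P_N)v_f-\beta(P+P_N)v_f^2\big\}.
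$$

Let $v_{f,r}$ and $v'_{f,r}$ be the values on the sample and on an independent copy, and let $\epsilon_r$ be independent random signs. Jensen's inequality and symmetry give

$$
\mathbb Ee^{\beta NU}\le\mathbb E\exp\sup_f\sum_{r=1}^N\Big\{\beta\epsilon_r(v'_{f,r}-v_{f,r})-\beta^2\big((v'_{f,r})^2+v_{f,r}^2\big)\Big\}.
$$

Condition on both samples. Replacing $f$ by a nearby member of the cover changes the sum by at most $4\beta+8\beta^2\le12$. For fixed $f$, the exponential has mean at most one over the signs, because $\cosh(\beta(a'-a))\le\exp\{\beta^2(a'^2+a^2)\}$. Thus $\mathbb Ee^{\beta NU}\le e^{12}\mathcal N$. By Markov's inequality, with probability at least $1-e^{-u}$,

$$
(P-P_N)v_f\le\beta(P+P_N)v_f^2+\zeta/\beta\qquad\text{for all }f. \tag{11}
$$

Set $s_f=s_\tau(f-\bar f)$ and $w_f=s_f\{(f+\bar f)/2-z\}$, so that $P_Nw_f=T(f,\bar f)$. We have $|w_f|\le|s_f|\le1$, and both $w_f$ and $-s_f^2$ meet the conditions on $v_f$. Since $s_f(f-\bar f)=s_f^2+\tau|s_f|$,

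$$
Pw_f=P\Big[s_f\Big\{\frac{f-\bar f}2+\bar f-f^*\Big\}\Big]\ge\frac12Ps_f^2 .
$$

Apply (11) to $-s_f^2$ with $\beta=1/3$. As $s_f^4\le s_f^2$, this gives $P_Ns_f^2\le2Ps_f^2+4.5\zeta$. Next apply (11) to $w_f$ with $\beta=1/12$. With probability at least $1-2e^{-u}$, we obtain

$$
T(f,\bar f)\ge\tfrac14Ps_f^2-13\zeta\qquad\text{for all }f.
$$

Because $T$ is antisymmetric, $\sup_gT(\bar f,g)\le13\zeta$. The definition of $\widehat f$ then gives $T(\widehat f,\bar f)\le14\zeta$, and so $Ps_{\widehat f}^2\le108\zeta$. Finally, $|\widehat f-f^*|\le|s_{\widehat f}|+3\tau/2$. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\varepsilon_*=(\Gamma^2\Lambda^2/n)^{1/(2+\gamma)}$. Since $\varepsilon_*\ge n^{-1/2}$, the selected $\varepsilon$ is one of at most $\log_2n$ dyadic numbers in $[1/n,1/2]$. For each of these, (F2) allows us to apply Theorem 1 with $\phi_n=\varepsilon^2$ and $V\lesssim\varepsilon^{-\gamma}\Lambda^3$. A union bound gives, with probability at least $1-1/n$,

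$$
\mathcal E(\widehat m)\le r_I+c\Lambda\Big(\varepsilon+\varepsilon^{-\gamma/2}\frac{\Gamma\Lambda}{\sqrt n}\Big)
=r_I+c\Lambda\big(\varepsilon+\varepsilon^{-\gamma/2}\varepsilon_*^{1+\gamma/2}\big).
$$

If $\varepsilon_*\le1$, then $\varepsilon_*/2\le\varepsilon\le\varepsilon_*$ and the claim follows. Otherwise it follows from $\mathcal E\le1$. ∎

*Proof of Corollary 1.* The successive selection distances in the traversal do not increase. Hence the first $2^h+1$ anchors have pairwise distances at least $\rho_h$. If $\rho_h>0$, apply (6) or (7) at radius $\rho_h/3$. In either case,

$$
\rho_h\le3(A2^{-h})^{1/D}. \tag{12}
$$

Therefore

$$
\Gamma\lesssim\begin{cases}1,&D<2,\\ \log(2k),&D=2,\\ k^{1/2-1/D},&D>2.\end{cases} \tag{13}
$$

For the fixed anchors, (3) gives $r_I\le2\delta_n$. For the sample anchors, $k\le n$, and (3) and (7) give

$$
\mathbb Er_I\le2\int_0^\infty e^{-k\delta^D/A}\,d\delta\lesssim k^{-1/D}\le\delta_n.
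$$

In both cases $k\lesssim\delta_n^{-D}$, so (13) gives $\Gamma^2/n\lesssim\delta_n^{2+\gamma}(\log n)^2$. Apply Theorem 2. Its exceptional event contributes at most $1/n$ to the expectation. ∎

### B.4 Proof of Theorem 3

Put $\varepsilon=n^{-1/\sigma(\overline\lambda)}$. We may assume $\varepsilon\le1/2$. Take as fixed anchors an $\varepsilon$-cover of size $k\le A\varepsilon^{-D}$, so that $r_I\le2\varepsilon$.

At levels with $2^h\le\varepsilon^{-\overline\lambda}$, use the network estimates with tuning (5). At the other levels, use the following local polynomial estimates. Including the test point in the design is a device from online regression; see [5].

Partition $[0,1]^p$ into $\lceil\varepsilon^{-1/t_0}\rceil^p$ equal cubes. By the chain rule, members of $\mathcal H(l,\mathcal P,B)$ have uniformly bounded $t_0$-Hölder norm. On each cube, every $\Delta_e$ is thus within $c\varepsilon$ of a polynomial of degree less than $t_0$.

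Given $x_0=x$, relabel the sample points in its cube as $x_1,\dots,x_N$, allowing $N=0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N+1}$ onto the vectors of values of these polynomials at $x_0,\dots,x_N$. Set $\widehat\Delta_e(x)=\sum_{r=1}^N\Pi_{0r}Z_r^e$. Its error is

$$
\sum_{r=1}^N\Pi_{0r}\{Z_r^e-\Delta_e(x_r)\}+\Big\{\sum_{r=0}^N\Pi_{0r}\Delta_e(x_r)-\Delta_e(x)\Big\}-\Pi_{00}\Delta_e(x).
$$

We have $\sum_{r=0}^N\Pi_{0r}^2=\Pi_{00}\le1$, and $|Z_r^e|\le2\rho_h$ for $e\in E_h$. Given the design, Hoeffding's lemma bounds the expected maximum over $E_h$ of the absolute first term by $c\rho_h\sqrt{\Lambda\Pi_{00}}$. The third term is at most $2\rho_h\sqrt{\Pi_{00}}$ in absolute value. Since $\Pi$ reproduces polynomials, the second is at most $c\varepsilon\{1+\sqrt{(N+1)\Pi_{00}}\}$ in absolute value.

Now draw $x$ from $P_X$. Given its cube and $N$, the $N+1$ points are exchangeable. As $\Pi$ has bounded trace, the conditional mean of $\Pi_{00}$ is at most $c/(N+1)$. Given a cube of probability $q>0$, $N$ is binomial and $\mathbb E(N+1)^{-1}\le1/(nq)$. Summing over cubes gives

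$$
\mathbb E[(N+1)\Pi_{00}]\lesssim1,\qquad \mathbb E\Pi_{00}\lesssim\varepsilon^{-p/t_0}/n.
$$

Hence, at these levels,

$$
\mathbb E\,\Xi_h\lesssim\varepsilon+\rho_h\sqrt{\Lambda\,\varepsilon^{-\gamma-\overline\lambda}/n}.
$$

Combine this with (10) and (12), and write $k_h=\min\{2^h,\varepsilon^{-\overline\lambda}\}$. The exceptional event for (10) contributes $O(n^{-2})$. At every level,

$$
\mathbb E\,\Xi_h\lesssim\varepsilon+(\log n)^2\sqrt{\frac{\varepsilon^{-\gamma}(1+2^{-2h/D}k_h)}{n}}.
$$

Since $1\le k_h\le A\varepsilon^{-\min\{D,\overline\lambda\}}$,

$$
1+2^{-2h/D}k_h\le1+k_h^{1-2/D}\lesssim\varepsilon^{2+\gamma-\sigma(\overline\lambda)}=n\varepsilon^{2+\gamma}.
$$

Thus $\mathbb E\,\Xi_h\lesssim\varepsilon(\log n)^2$. There are $O(\log n)$ levels, and (8) completes the proof. ∎

### B.5 Proof of Theorem 4

Write $(t,K)=(t_*,K_*)$ and $\lambda=\underline\lambda$. We first construct many hierarchical functions with disjoint supports, each carrying at least $\varepsilon^{-\gamma}$ free signs.

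**Lemma 2.** *Under the hypotheses of Theorem 4, there is $c_0>0$ with the following property. Let $0<\varepsilon\le1$, let $J$ be an integer with $1\le J\le\varepsilon^{-\lambda}$, and put $N=\lceil\varepsilon^{-1/t}\rceil$. There are functions $\varphi_{j,v}:[0,1]^p\to[-\varepsilon,\varepsilon]$, for $j\in[J]$ and $v\in\{0,\dots,N-1\}^K$, such that:*

*(i) they vanish outside pairwise disjoint boxes $U_{j,v}$, each of volume at most $\varepsilon^\gamma/J$;*

*(ii) $\varphi_{j,v}=\varepsilon$ on a set $Q_{j,v}$, and these sets have total volume at least $c_0$;*

*(iii) for each $j$ and all signs $\omega_v$, the function $\frac12+\sum_v\omega_v\varphi_{j,v}$ belongs to $\mathcal H(l,\mathcal P,B)$.*

*Proof.* We use two observations.

First, suppose that $\Psi$ has bounded derivatives of all orders, $R\ge1$, $t'\ge1$ and $0<aR^{t'}\lesssim1$. Then $a\Psi(R\,\cdot)$ is a component of smoothness $t'$ with a uniform bound. Indeed, with $t'=q+s$, its derivatives of order at most $q$ and its Lipschitz constant are $O(aR^{t'})$. The increments of its $q$th derivatives are at most $caR^q\min\{1,R\|u-u'\|\}\le caR^{t'}\|u-u'\|^s$.

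Second, on bounded ranges we may use squares and bivariate affine maps with bounded coefficients as components, after multiplication by a smooth cutoff. This uses the pair in $\mathcal P$ with at least two inputs. If $t_0=1$, we may also use the positive part, and hence minima and maxima. Dummy arguments adjust the input dimension, and identity maps equalize the depths of branches. The formulas below involve a number of such operations that depends only on $p$, and all intermediate values are uniformly bounded.

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(1/2,1)$ and equal to one on $[5/8,7/8]$. Write $x=(u,x')$ with $u\in[0,1]^K$, and set

$$
g_v(u)=\varepsilon\prod_{i=1}^K\psi(Nu_i-v_i),\qquad g^\omega=\sum_v\omega_vg_v.
$$

The $g_v$ have disjoint supports and $\varepsilon N^t\le2^t$. Thus $g^\omega$ is a $(t,K)$-component with a uniform bound.

*Case $t_0>1$.* If $p=K$, then $J=1$ and we take $\varphi_{1,v}=g_v$. Otherwise put $R=\lceil J^{1/(p-K)}\rceil$, so that $J\le R^{p-K}\le2^pJ$. Divide $[0,1]^{p-K}$ into $R^{p-K}$ equal cubes, and choose $J$ of them, with centers $x'_j$.

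Fix a smooth $\psi_0:\mathbb R\to[0,1]$, supported in $(-1/4,1/4)$ and equal to one on $[-1/16,1/16]$. With $e_1$ the first unit vector, define

$$
\kappa_j(x')=\frac1{2N}\psi_0\big(R^2\|x'-x'_j\|^2\big),\qquad
\varphi_{j,v}(x)=g_v\big(u+\kappa_j(x')e_1\big)-g_v(u).
$$

This function vanishes outside the product of $(v+(0,1)^K)/N$ and the $j$th open cube, which proves (i). It equals $\varepsilon$ when

$$
\|x'-x'_j\|\le\frac1{4R},\qquad Nu_1-v_1\in[\tfrac18,\tfrac38],\qquad Nu_i-v_i\in[\tfrac58,\tfrac78]\quad(2\le i\le K).
$$

This is a fixed fraction of the box, which proves (ii).

The bound on $J$ gives $R^{2t_0}\le4^{t_0}\varepsilon^{-1/t}\le4^{t_0}N$. By the first observation, $(2N)^{-1}\psi_0(R^2\,\cdot)$ is a univariate component of smoothness $t_0$ with a uniform bound. Since $\sum_v\omega_v\varphi_{j,v}=g^\omega(u+\kappa_je_1)-g^\omega(u)$, (iii) follows.

*Case $t_0=1$.* Write $J=\varepsilon^{-\alpha(p-\gamma)}$ with $\alpha\in[0,1]$, and put

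$$
R_i=\lceil\varepsilon^{-\alpha(1-1/t)}\rceil,\quad N_i=NR_i\quad(i\le K),\qquad
N_i=R_i=\lceil\varepsilon^{-\alpha}\rceil\quad(i>K).
$$

Then $J\le\prod_iR_i\le2^pJ$ and $N_i\le4/\varepsilon$. Divide axis $i$ into $N_i$ equal open intervals. Color each resulting box by the residues of its interval indices modulo $R_1,\dots,R_p$, and keep $J$ colors. For each color $j$ and each $v$, exactly one box $U_{j,v}$ of that color projects into $(v+(0,1)^K)/N$. Its volume is $1/(N^K\prod_iR_i)$.

The union of the boxes of color $j$ is a product $\prod_iO_{j,i}$. Define

$$
\kappa_j(x)=\min_{i\le p}\min\big\{\varepsilon,\ 16\operatorname{dist}(x_i,\mathbb R\setminus O_{j,i})\big\}.
$$

Choose $o_j\in\mathbb R^K$ so that translation by $o_j$ sends the projected center of $U_{j,v}$ to the point with coordinates $(v_i+3/4)/N$. The same $o_j$ works for every $v$. Put

$$
\varphi_{j,v}(x)=\min\{g_v(u+o_j),\ \kappa_j(x)\}.
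$$

On $U_{j,v}$ we have $N(u+o_j)-v\in(1/4,5/4)^K$, so $g_{v'}(u+o_j)=0$ there for $v'\ne v$. As $\kappa_j$ vanishes off the boxes of color $j$, (i) follows. Both arguments of the minimum equal $\varepsilon$ on the concentric box with sides one quarter as long. This proves (ii). Finally,

$$
\sum_v\omega_v\varphi_{j,v}(x)=\max\big\{-\kappa_j(x),\ \min\{g^\omega(u+o_j),\kappa_j(x)\}\big\},
$$

and $\kappa_j$ is a minimum of bounded univariate $16$-Lipschitz functions. This proves (iii). ∎

*Proof of Theorem 4.*

*Step 1: the response space.* Let $\Omega$ be a finite or countable product of copies of $\{0,1\}$. Take weights $w_i>0$ with $\sum_iw_i^2=1$, and define the metric

$$
\varrho(z,z')=\Big(\sum_iw_i^2\,\mathbf 1\{z_i\ne z_i'\}\Big)^{1/2}.
$$

For each $h\ge1$ such that coordinate $h+1$ exists, take $\eta_h\ge0$, subject to

$$
\sum_{h\ge i-1}\eta_h\le w_i/4\qquad\text{for every coordinate }i. \tag{14}
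$$

For $a,z\in\Omega$, put

$$
G(a,z)=\sum_h\eta_h(-1)^{a_h+z_h+z_{h+1}+\sum_{i<h}a_iz_i}.
$$

Let $\mathcal Y$ be the disjoint union of two copies $\Omega_0,\Omega_1$ of $\Omega$. Within each copy use $\varrho$. For $a\in\Omega_0$ and $z\in\Omega_1$, set

$$
d^2(a,z)=\tfrac12-G(a,z).
$$

By (14), $|G|\le1/4$, so distances between the copies lie in $[1/2,1]$. In particular, $\varrho(z,z')\le1\le d(a,z)+d(a,z')$. If $z$ and $z'$ first differ at coordinate $i$, then

$$
|d(a,z)-d(a,z')|\le|G(a,z)-G(a,z')|\le2\sum_{h\ge i-1}\eta_h\le\varrho(z,z').
$$

The same argument applies with the copies exchanged. Hence $d$ is a metric, and $\mathcal Y$ is compact with diameter one.

Let $\mu$ be the equal mixture of the fair-coin measures on the two copies. The function $G$ has mean zero in each argument, and $\varrho^2$ has mean $1/2$. Thus $\int d^2(y,y')\,d\mu(y')=1/2$ for every $y$.

*Step 2: the distributions.* Fix $h\ge1$ and $\varepsilon>0$, put $J=2^{h-1}$, and suppose that

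$$
\varepsilon\le\eta_h/4,\qquad J\le\varepsilon^{-\lambda},\qquad 32\,n\,\varepsilon^{2+\gamma}\le J\eta_h^2. \tag{15}
$$

Identify $[J]$ with $\{0,1\}^{h-1}$. For an array of signs $\omega=(\omega_{j,v})$, use Lemma 2 to define

$$
f_j=\sum_v\omega_{j,v}\varphi_{j,v},\qquad W_j(z)=(-1)^{z_h+z_{h+1}+\sum_{i<h}j_iz_i}.
$$

Under $P_\omega$, let $X$ be uniform. Given $X=x$, let $Y$ have $\mu$-density equal to $1$ on $\Omega_0$ and to

$$
1+\frac2{\eta_h}\sum_jf_j(x)W_j(z)\qquad\text{at }z\in\Omega_1.
$$

This density integrates to one. It lies in $[1/2,3/2]$, because $\sum_j|f_j|\le\varepsilon\le\eta_h/4$.

Each $W_j$ is a Walsh character of degree at least two. It is therefore orthogonal to $\varrho^2(\cdot,z')$, which is a sum of functions of single coordinates. Orthogonality of characters also shows that the fair-coin mean of $W_jG(a,\cdot)$ is $\eta_h(-1)^{a_h}\mathbf 1\{a_{<h}=j\}$, where $a_{<h}=(a_1,\dots,a_{h-1})$. Consequently,

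$$
M(x,z)=\tfrac12\quad(z\in\Omega_1),\qquad
M(x,a)=\tfrac12-(-1)^{a_h}f_{a_{<h}}(x)\quad(a\in\Omega_0). \tag{16}
$$

Each conditional risk involves at most one $f_j$. By Lemma 2(iii), every $P_\omega$ satisfies Assumption 2.

*Step 3: reduction to testing.* We follow Assouad's method [21]. Let $x\in Q_{j,v}$. By (16), $M(x,\cdot)$ equals $1/2-\varepsilon$ on the set

$$
\{a\in\Omega_0:\ a_{<h}=j,\ (-1)^{a_h}=\omega_{j,v}\},
$$

and is at least $1/2$ elsewhere. The sets for the two values of $\omega_{j,v}$ are disjoint.

Suppose that $\omega$ and $\omega'$ differ only at $(j,v)$. Their densities differ by at most $4\varepsilon/\eta_h$, and only on $U_{j,v}\times\Omega_1$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$
\mathrm{KL}(P_\omega^{\otimes n},P_{\omega'}^{\otimes n})\le\frac{16n\varepsilon^2}{\eta_h^2}\operatorname{vol}(U_{j,v})\le\frac{16n\varepsilon^{2+\gamma}}{J\eta_h^2}\le\frac12.
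$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For any estimator, the two probabilities that $\widetilde m(x)$ misses the respective optimal set therefore sum to at least $1/2$. Averaging over $\omega$ and integrating over the sets $Q_{j,v}$ gives

$$
\mathfrak R_n(\mathcal Y)\ge c_0\varepsilon/4. \tag{17}
$$

*Step 4: part (a).* Take $\Omega=\{0,1\}^{\mathbb N}$ and

$$
\theta=2^{-1/D},\qquad w_i=\sqrt{1-\theta^2}\,\theta^{i-1},\qquad \eta_h=(1-\theta)w_{h+1}/4.
$$

Then (14) holds. Call the resulting space $\mathcal Y_D$. Fixing the copy and the first $i$ coordinates partitions it into $2^{i+1}$ sets, each of diameter $2^{-i/D}$ and $\mu$-mass $2^{-i-1}$. Hence (6) holds with $A=4$, and every $P_\omega$ satisfies (7) with $A=8$.

Put $\delta=n^{-1/\sigma(\lambda)}$. Let $\beta=\min\{D,\lambda\}$ if $D>2$, and let $\beta=0$ otherwise. Choose $J=2^{h-1}$ as the largest power of two not exceeding $\delta^{-\beta}$, and put $\varepsilon=c'\delta$ with $0<c'\le1$. Then $J\le\varepsilon^{-\lambda}$, and

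$$
\eta_h\asymp J^{-1/D}\ge\delta,\qquad J\eta_h^2\asymp\delta^{-\beta(1-2/D)}=n\delta^{2+\gamma}.
$$

Thus (15) holds for a small constant $c'$, and (17) proves (a).

*Step 5: part (b).* Write $k=2^{h+2}$. Take $\Omega=\{0,1\}^{h+1}$, $w_i=(h+1)^{-1/2}$ and $\eta_h=w_1/4$, with all other coefficients $\eta_{h'}$ equal to zero. Then (14) holds, $|\mathcal Y|=k$ and $J=k/8$. Put

$$
\varepsilon=c'\Big(\frac{k}{n\log k}\Big)^{1/(2+\gamma)}.
$$

The restriction on $k$ gives $\varepsilon\le c'n^{-1/(2+\gamma+\lambda)}$, and hence $J\le\varepsilon^{-\lambda}$. Also $\eta_h\gtrsim(\log n)^{-1/2}$ and $J\eta_h^2\asymp k/\log k$. Again (15) holds for a small constant $c'$, and (17) proves (b). ∎
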